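# Higher derivatives of invariant functions: bounds independent of the group and the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Von Neumann's trace theorem matches the orbits of rectangular matrices isometrically with the orbits of vectors under signed permutations. We consider any two orthogonal representations of compact groups whose orbits are matched in this way, and two invariant functions that agree on matched orbits. For $k\ge2$, in Euclidean norms, the $k$-th derivative of one function at a point is at most $k-1$ times the largest $k$-th derivative of the other on the convex hull of the matched orbit. Hölder seminorms also transfer, with constants depending only on the order, and the seminorm bounds persist for compact groups acting on Hilbert spaces. In finite dimensions and at noninteger orders we prove more: a continuous invariant function is controlled, again with a universal constant, by its restrictions to the lines normal to the orbits. No such universal constant exists at any integer order $k\ge2$.

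**Key words and phrases:** singular values, von Neumann trace inequality, invariant function, higher derivatives, normal space, orbit space, plurisubharmonic function.

**AMS 2020 Subject Classification.** Primary 15A18, 26B35; Secondary 49J52, 57S15, 32U05.

## 1 Introduction

An orthogonally invariant function of a rectangular matrix has the form $f\circ\sigma$, where $\sigma$ lists the singular values and $f$ is invariant under signed permutations. Lewis and Sendov [18] showed that the first-order behaviour of $f\circ\sigma$ can be read off from that of $f$. They suggested that a single framework should contain both this result and its analogue for eigenvalues. On the way they derived von Neumann's trace theorem,
$$\max\{\langle X,U^TYV\rangle : U,V\text{ orthogonal}\}=\langle\sigma(X),\sigma(Y)\rangle .$$
We show that an identity of this kind, with no further structure, controls the derivatives of every order, and that the loss depends only on the order.

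Let compact groups $G$ and $G'$ act orthogonally on Euclidean spaces $E$ and $E'$. Suppose their orbits are matched, written $x\sim x'$, so that $\max_g\langle x,gy\rangle=\max_{g'}\langle x',g'y'\rangle$ whenever $x\sim x'$ and $y\sim y'$. An invariant function $F$ on $E$ then determines an invariant function $F'$ on $E'$. Our main result, Theorem 7.1, states that if $F$ is $C^k$ with $k\ge2$, then so is $F'$, and
$$\|D^kF'(x')\|\le(k-1)\max_{w\in\operatorname{conv}Gx}\|D^kF(w)\|. \tag{1}$$
It also bounds each Hölder seminorm of $F'$ by that of $F$, times a constant depending only on the order. Neither representation need have a diagonal model, and the common orbit space may be curved. Since the dimension does not enter, the seminorm bounds pass to compact groups acting on Hilbert spaces, where the orbits need not even be differentiable.

The obvious approach to (1) is to work along lines normal to the orbits, since these are the same in both representations. For matrices they are the lines that can be diagonalized simultaneously [18, Theorem 3.4 and Lemma 4.3]. At noninteger orders this approach succeeds with a universal constant (Theorem 5.4). At integer orders $k\ge2$ it cannot (Proposition 5.5), so (1) needs a different argument.

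The qualitative transfer of smoothness for functions of eigenvalues is due to Ball [4] and Sylvester [24], and Sendov [23] studied formulae for the higher derivatives. The unifying frameworks proposed since [18] treat convexity, majorization and subdifferentials when the spectrum ranges over a convex cone [6, 12, 16]. For curved orbit spaces, isometries were shown to be smooth in the infinitesimally polar case by Alexandrino and Lytchak [2]. Alexandrino and Radeschi [3] proved the same when there is no boundary or the codimensions of the orbits are preserved. For functions of one variable applied to a matrix, dimension-free estimates of higher order appear in [1, 11, 21]. The contrast between integer and noninteger orders in Section 5 parallels the one in [1]. The contribution of this paper is the uniformity: we know of no earlier bound of order greater than two that holds over all representations.

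Several of our tools are borrowed. They are the minimal vectors of Kempf and Ness [13], the minimum principle of Kiselman and Loeb [14, 19], Dyn'kin's pseudoanalytic extension [9], and the complexification of geodesics as in Lempert and Szőke [17]. Section 6 follows Burkholder's method of special functions [7]. Its use of real lines through complex points was suggested by Heinävaara's formula for trace functions [11].

## 2 Derivatives and differences

We write $\|D^kF(x)\|$ for the norm of the $k$-th derivative as a multilinear form. On a Euclidean space it equals the maximum of $|D^kF(x)[v,\dots,v]|$ over unit vectors $v$ [5].

**Definition 2.1 (Seminorms)** For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, put
$$|F|_s=\sup_{x\ne y}\frac{\|D^kF(x)-D^kF(y)\|}{\|x-y\|^\alpha},$$
with the value $+\infty$ if $F$ is not $C^k$.

These seminorms are lower semicontinuous under locally uniform convergence. For a $C^k$ function with $k\ge1$ we have $|F|_k=\sup\|D^kF\|$.

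Here and in Section 5, given a noninteger $s>1$, we put $\ell=\lceil s\rceil$, $\Delta_yF(x)=F(x+y)-F(x)$, and
$$[F]_\lambda=\sup_{x,\ y\ne0}\frac{|\Delta_y^\ell F(x)|}{\|y\|^\lambda}.$$

**Lemma 2.2 (Differences)** *Let $F$ be continuous on a Euclidean space, let $0<\gamma<1$, and let $1+\gamma\le\lambda\le s$. The following hold with $C$ depending only on $s$ and $\gamma$.*

*(a) $C^{-1}|F|_s\le[F]_s\le C|F|_s$.*

*(b) If $[F]_\lambda\le1$ and $|F|\le1$ on a ball of radius $2$, then on the concentric unit ball $\nabla F$ exists, is bounded by $C$, and is $\gamma$-Hölder with constant $C$.*

*(c) If $[F]_\lambda\le1$, then $\|\Delta_y^\ell\nabla F(x)\|\le C\|y\|^{\lambda-1}$.*

*(d) Let $f$ be continuous on $\mathbb R$ with $|\Delta_h^\ell f|\le1$ for $|h|\le1$. If all moments of a Schwartz function $\varphi$ vanish, then $|\int f\varphi|\le C\int(1+|t|)^\ell|\varphi(t)|\,dt$.*

**Proof.** In a fixed dimension (a) and (b) are classical [8, 15]. Each involves only two points, one direction and the centre of a ball. They can therefore be checked on affine subspaces of dimension at most three, which makes the constants independent of the dimension. For (c), rescale so that $\|y\|=1$ and apply (b) to $2^{-\ell}\Delta_y^\ell F$. For (d), Steklov means give $f=f_0+f_1$ with $|f_0|+|f_1^{(\ell)}|\le C$ [8], and we subtract a Taylor polynomial from $f_1$. ■

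Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth even function, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

## 3 Normal lines

Let $E$ be a Euclidean space and $G$ a closed subgroup of $O(E)$, with Lie algebra $\mathfrak g$. The normal space to the orbit $Gx$ at $x$ is $N_x=(\mathfrak gx)^\perp$, and the stabilizer of $x$ is $G_x$. Put
$$Z=\{(x,y)\in E\times E:\langle\xi x,y\rangle=0\text{ for all }\xi\in\mathfrak g\}.$$
Each $\xi$ is skew, so if $(x,y)\in Z$ then every pair of linear combinations of $x$ and $y$ lies in $Z$. In particular, if $w$ is a nearest point to $x$ in the orbit $Gw$, then $(x,w-x)\in Z$.

**Definition 3.1 (Normal Line)** A *normal line* is a map $t\mapsto x+ty$ with $(x,y)\in Z$. We write $|F|_s^\perp$ for the supremum of $|f|_s$ over the functions $f(t)=F(x+ty)$ with $(x,y)\in Z$ and $\|y\|=1$.

**Definition 3.2 (Trace Correspondence)** A *trace correspondence* between $(E,G)$ and $(E',G')$ is a bijection between their sets of orbits, written $x\sim x'$ on representatives, such that
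$$\max_{g\in G}\langle x,gy\rangle=\max_{g'\in G'}\langle x',g'y'\rangle\qquad\text{whenever }x\sim x',\ y\sim y'. \tag{2}$$
For an invariant function $F$ on $E$ we define $F'$ by $F'(x')=F(x)$.

Equivalently, the bijection is an isometry $E/G\to E'/G'$ that preserves the origin. In particular $x\sim x'$ implies $\|x\|=\|x'\|$, and the relation $\sim$ is closed.

**Example 3.3** Let $M_{n,m}$ denote the real $n\times m$ matrices, with $n\le m$.

(i) By von Neumann's theorem, $\sigma(X)\sim X$ defines a trace correspondence between $\mathbb R^n$ under signed permutations and $M_{n,m}$ under $O(n)\times O(m)$. Eigenvalues of symmetric matrices give another.

(ii) Let $H$ be any closed subgroup of $O(n)$. Then $X\sim[X\ 0]$ defines a trace correspondence between $M_{n,n}$ under $H\times O(n)$ and $M_{n,m}$ under $H\times O(m)$. Indeed, the maximum over the second factor is the sum of the singular values of $Y^TX$, whatever $m$ is. Trivial $H$ gives the functions of a Gram matrix, and $H=O(n_1)\otimes O(n_2)$ gives invariant functions of third-order tensors. Further examples are in [10].

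The next lemma is known in geometric language (see [20, Section 4] and [3, Section 4]). We include a proof.

**Lemma 3.4 (Matching Normal Lines)** *Given a trace correspondence and a normal line $x'+ty'$ in $E'$, there is a normal line in $E$ with $x+ty\sim x'+ty'$ for all real $t$. In particular $\|x\|=\|x'\|$ and $\|y\|=\|y'\|$.*

**Proof.** By the equality case of the Cauchy–Schwarz inequality, $y\sim y'$ implies $ty\sim ty'$ for $t\ge0$. So for lines through the origin the lemma says that
$$y\sim y'\ \Longrightarrow\ -y\sim-y'. \tag{3}$$
We use induction on $\dim E'$, the case of dimension zero being trivial.

Let $z\sim z'$ be nonzero. For $y\in N_z$ and $y'\in N_{z'}$, write $y\approx y'$ if $z+ty\sim z'+ty'$ for all small $t\ge0$. By the slice theorem, the short geodesics of $E/G$ starting at $Gz$ are the images of normal segments, and the tangent cone there is $N_z/G_z$ (see [10, 20]). Hence $\approx$ is a trace correspondence between $(N_z,G_z)$ and $(N_{z'},G'_{z'})$.

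The vectors $z\approx z'$ are fixed by the stabilizers, so by (2) the relation $\approx$ preserves the component along them. It follows, again from (2), that for $w\perp z$ and $w'\perp z'$ we have $cz+w\approx cz'+w'$ exactly when $w\approx w'$. The induction hypothesis applies to these orthogonal complements. Thus $\approx$ satisfies (3).

Suppose now that the line $x'+ty'$ misses the origin. Choose $x\sim x'$ and $y\approx y'$. The set of $t$ with $x+ty\sim x'+ty'$ is closed and contains some interval $[0,\epsilon]$. Its component containing $0$ has no endpoint, because property (3) of $\approx$ at that endpoint would extend it. So the set is $\mathbb R$.

It remains to prove (3) for $y'\neq0$. If $N_{y'}$ contains a vector $w'$ not parallel to $y'$, apply the last paragraph to the lines $\epsilon w'+ty'$ and let $\epsilon\to0$ along a subsequence. Otherwise the orbit of $y'$ is open in its sphere. If it is the whole sphere, the same holds in $E$, and (3) is clear. If not, then $\dim E'=1$ and $G'$ is trivial. In that case $w\sim-y'$ gives $\langle y,w\rangle\le-\|y\|^2$, so $w=-y$. ■

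## 4 Complex orbits

On $E^{\mathbb C}=E+iE$ we use the Hermitian product $\langle z,w\rangle$, linear in $z$, and the bilinear product $z\cdot w$. They satisfy
$$2\|\operatorname{Im}z\|^2=\|z\|^2-\operatorname{Re}(z\cdot z). \tag{4}$$
The complexification $G^{\mathbb C}$ is a closed complex subgroup of $GL(E^{\mathbb C})$ preserving the bilinear product. Its Lie algebra is $\mathfrak g^{\mathbb C}=\mathfrak g+i\mathfrak g$, and $(g,\xi)\mapsto g\exp(i\xi)$ is a diffeomorphism of $G\times\mathfrak g$ onto it.

We identify $(x,y)$ with $z=x+iy$. Then $\langle\xi z,z\rangle=-2i\langle\xi x,y\rangle$ for $\xi\in\mathfrak g$. Hence $Z$ is the set of points at which the norm is stationary on the $G^{\mathbb C}$-orbit. We quote one result, from [13]; see also [22].

**Theorem 4.1 (Kempf–Ness)** *If $z\in Z$, and every invariant polynomial takes the same value at $z$ and at $w\in E^{\mathbb C}$, then $\|z\|\le\|w\|$.*

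A $C^2$ function is *plurisubharmonic* if it is subharmonic along every holomorphic curve. The next lemma is a case of the minimum principle of [14, 19]. We write $\|g\|$ for the Frobenius norm.

**Lemma 4.2 (Minimum Principle)** *Let $D\subset\mathbb C$ be open, and let $\Phi$ be a $C^2$ plurisubharmonic function on $D\times G^{\mathbb C}$. Suppose $\Phi(\zeta,g)$ depends only on $\zeta$ and the coset $Gg$, and is bounded below, locally uniformly in $\zeta$.*

*(a) For $\epsilon>0$, the function $\Phi(\zeta,g)+\epsilon\|g\|^2$ has exactly one stationary coset, and this coset minimizes it. The minimizer is $C^1$ in $\zeta$, and smooth if $\Phi$ is smooth.*

*(b) The function $\inf_g\Phi(\zeta,g)$ is subharmonic.*

**Proof.** For $\xi\in\mathfrak g$, the function $c\mapsto\Phi(\zeta,\exp(c\xi)g)$ is subharmonic and independent of $\operatorname{Re}c$. So $\Phi$ is convex along the curves $t\mapsto\exp(it\xi)g$. These curves join any two cosets, and along them $\|g\|^2$ has positive second derivative when $\xi\ne0$. Moreover $\|\exp(i\xi)\|\to\infty$ as $\xi\to\infty$. Thus there is a unique stationary coset, and it is a nondegenerate minimum. The implicit function theorem gives (a).

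Let $\beta_\epsilon(\zeta)$ be the minimum value. Its gradient is the partial gradient of $\Phi$ at the minimizer, so $\beta_\epsilon$ is $C^2$. Near a point $\zeta_0$ write the minimizer as $G\exp(i\xi(\zeta))g_0$, with $\xi(\zeta_0)=0$. The real-linear map $D\xi(\zeta_0):\mathbb C\to\mathfrak g$ has the form $c\mapsto\operatorname{Im}(cA)$ for some $A\in\mathfrak g^{\mathbb C}$.

The coset of the holomorphic curve $\exp((\zeta-\zeta_0)A)g_0$ is then within $o(|\zeta-\zeta_0|)$ of the minimizer. Along this curve the subharmonic function $\Phi+\epsilon\|g\|^2$ therefore equals $\beta_\epsilon+o(|\zeta-\zeta_0|^2)$. Hence the Laplacian of $\beta_\epsilon$ is nonnegative at $\zeta_0$. Since $\beta_\epsilon$ decreases to $\inf_g\Phi$ as $\epsilon\downarrow0$, (b) follows. ■

We now move an arbitrary complex line towards $Z$, with an energy bound that does not involve the group.

**Lemma 4.3 (Deforming a Line)** *Let $x,v\in E$. For $\epsilon>0$ there are smooth maps $w_\epsilon,q_\epsilon:\mathbb C\to E^{\mathbb C}$ with the following properties.*

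*(i) $w_\epsilon(t)=x+tv$ for real $t$, and $\|\operatorname{Im}w_\epsilon(\zeta)\|\le|\operatorname{Im}\zeta|\,\|v\|$.*

*(ii) The derivative of $w_\epsilon$ in the direction $c\in\mathbb C$ lies in $cq_\epsilon+\mathfrak gw_\epsilon$.*

*(iii) $\int_{|\zeta|\le R}\|q_\epsilon\|^2\le C_0R^2\|v\|^2$ for all $R>0$, with $C_0$ an absolute constant.*

*(iv) For fixed $\zeta$, the points $w_\epsilon(\zeta)$ stay bounded as $\epsilon\downarrow0$, and their cluster points lie in $Z$.*

**Proof.** Let $G^{\mathbb C}$ act on $E^{\mathbb C}\oplus\operatorname{End}(E^{\mathbb C})$, by left multiplication on the second summand. Put $W_0(\zeta)=(x+\zeta v,\sqrt\epsilon I)$. By Lemma 4.2(a), $\|gW_0(\zeta)\|^2$ has a unique minimizer $g(\zeta)\in\exp(i\mathfrak g)$, which is smooth in $\zeta$. Put $W=gW_0$. Stationarity says that
$$\langle\xi W,W\rangle=0\qquad(\xi\in\mathfrak g^{\mathbb C}). \tag{5}$$
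For real $\zeta$ the identity is stationary, so $W=W_0$. In general $\|W\|\le\|W_0\|$ and $W\cdot W=W_0\cdot W_0$, so (4) gives $\|\operatorname{Im}W\|\le|\operatorname{Im}\zeta|\,\|v\|$.

Write $\partial$ and $\bar\partial$ for the complex derivatives in $\zeta$, and put
$$\Lambda=(\bar\partial g)g^{-1}\in\mathfrak g^{\mathbb C},\qquad V=g(v,0),\qquad Q=\partial W+\Lambda^*W .$$
Then $\bar\partial W=\Lambda W$ and $\bar\partial V=\Lambda V$, while $\partial W$ and $Q$ both lie in $V+\mathfrak g^{\mathbb C}W$. The derivative of $W$ in the direction $c$ is $cQ+(\bar c\Lambda-c\Lambda^*)W$. The operator in parentheses is skew-Hermitian, so it lies in $\mathfrak g$.

Apply $\partial$ to (5), and use (5) for the commutator $[\Lambda^*,\xi]$:
$$0=\langle\xi\partial W,W\rangle+\langle\Lambda^*\xi W,W\rangle=\langle Q,\xi^*W\rangle .$$
So $Q\perp\mathfrak g^{\mathbb C}W$. By (5) again $\partial\|W\|^2=\langle V,W\rangle$, and therefore
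$$\bar\partial\partial\|W\|^2=\langle\Lambda V,W\rangle+\langle V,\partial W\rangle=\langle V,Q\rangle=\|Q\|^2 .$$
Since $W\cdot W$ is holomorphic, (4) shows that the Laplacian of $\|\operatorname{Im}W\|^2$ is $2\|Q\|^2$. Integrating this against $\chi(|\zeta|/R)$ gives $\int_{|\zeta|\le R}\|Q\|^2\le C_0R^2\|v\|^2$.

Let $w_\epsilon$ and $q_\epsilon$ be the first components of $W$ and $Q$. We have proved (i)–(iii). As $\epsilon\downarrow0$, the minimum value $\|w_\epsilon\|^2+\epsilon\|g\|^2$ decreases to $\inf_g\|g(x+\zeta v)\|^2$, which is at most $\|w_\epsilon\|^2$. So $w_\epsilon$ is bounded and $\epsilon\|g\|^2\to0$. Now (5) gives $\langle\xi w_\epsilon,w_\epsilon\rangle\to0$, which proves (iv). ■

## 5 Smoothness along normal lines

In the next three lemmas $s>1$ is not an integer, and $F$ is a bounded continuous invariant function with $|F|_s^\perp\le1$. The letter $C$ denotes constants depending only on $s$. The first lemma gives a little regularity, and the other two improve whatever regularity is known.

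**Lemma 5.1 (Initial Regularity)** *There is $\gamma\in(0,1)$, depending only on $s$ and satisfying $1+\gamma\le s$, such that $[F]_{1+\gamma}<\infty$.*

**Proof.** Let $\alpha=\min(s-1,1/2)$. By Lemma 2.2, after dividing $F$ by a constant we may assume that on each unit-speed normal line its derivative is bounded by $1$ and is $\alpha$-Hölder with constant $1$. Let $S(x)\in[0,1]$ be the supremum of the derivatives of $F$ at $x$ in directions $y\in N_x$ with $\|y\|\le1$. Replacing $w$ by a point of its orbit nearest to $x$ gives
$$|F(w)-F(x)|\le S(x)\|w-x\|+\|w-x\|^{1+\alpha}. \tag{6}$$
For $0<r\le1$ we can choose $y\in N_x$, with $\|y\|\le1$, so that
$$\pm\big(F(x\pm ry)-F(x)\big)\ge S(x)r-2r^{1+\alpha}. \tag{7}$$

Suppose $\|w-x\|=r^{1+\alpha}$. Comparing both $F(x+ry)$ and $F(x)$ with $F(w)$ by (6), we get $S(x)r-2r^{1+\alpha}\le S(w)r+7r^{1+\alpha}$. Hence $S$ is $\beta$-Hölder with constant $9$, where $\beta=\alpha/(1+\alpha)$.

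Now let $\|h\|\le r\le1$. Applying (6) at $x-ry$, and then (7), gives
$$F(x\pm h)-F(x)\le S(x)\big(\|ry\pm h\|-r\big)+24r^{1+\beta}.$$
Since $\|ry+h\|+\|ry-h\|\le2r+\|h\|^2/r$, and the same argument applies to $-F$,
$$|F(x+h)+F(x-h)-2F(x)|\le\|h\|^2/r+48r^{1+\beta}.$$
For $\|h\|\le1$ take $r=\|h\|^{2/(2+\beta)}$, and for $\|h\|>1$ use the boundedness of $F$. The lemma follows with $\gamma=\beta/(2+\beta)$. ■

In particular $\nabla F$ is bounded and $\gamma$-Hölder. Write $\hat\varphi(\omega)=\int\varphi(t)e^{i\omega t}dt$, and define a Schwartz function $K$ by $\hat K(\omega)=e^{-\omega}\chi(\omega)$. Then $\int K=1$. The transform of $(1+it)K(t)$ is $e^{-\omega}\chi'(\omega)$, which is supported in $1\le|\omega|\le2$. Put
$$\tilde F(x+iy)=\int F(x+ty)K(t)\,dt,\qquad\Theta(x+iy)=\int\nabla F(x+ty)(1+it)K(t)\,dt .$$
Then $\tilde F$ is a bounded $G$-invariant $C^1$ extension of $F$. Differentiation under the integral gives
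$$D\tilde F(z)[q]+iD\tilde F(z)[iq]=\Theta(z)\cdot\bar q, \tag{8}$$
so $\Theta$ measures how far $\tilde F$ is from being holomorphic.

Our hypothesis says nothing about the components of $\nabla F$ transverse to a normal line. To estimate them we need families of normal lines, and these come from Hamiltonian flows. The conservation law we use is Noether's. It plays the role that the Symmetricity Theorem has in [18].

**Lemma 5.2 (Gradients Along Normal Lines)** *There is $\kappa\in(0,1)$, depending only on $s$, with the following property. If $1+\gamma\le\lambda\le s$ and $[F]_\lambda\le L$ with $L>0$, then*
$$\|\Theta(x+iy)\|\le CL^{1-\kappa}\|y\|^{\lambda+\kappa(s-\lambda)-1}\qquad\text{for all }(x,y)\in Z .$$

**Proof.** The case $y=0$ is trivial. Otherwise put $r=\|y\|$ and replace $F$ by $F(r\,\cdot)/(Lr^\lambda)$. We may then assume
$$\|y\|=1,\qquad[F]_\lambda\le1,\qquad|F|_s^\perp\le\delta:=r^{s-\lambda}/L,$$
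and must prove $\|\Theta\|\le C\delta^\kappa$. Since $\nabla F$ is real, it suffices to do this with $(1+it)K(t)$ replaced by a fixed Schwartz function $\varphi$ whose transform is supported in $[1,2]$.

For $\theta\ge0$ put $\varphi_\theta(t)=e^{-i\theta t}\varphi(t)$. All its moments vanish. Define real functions $P$ and $Q$ on $E\times E$ by
$$(P+iQ)(x,y)=\int F(x+ty)\varphi_\theta(t)\,dt .$$
By Lemma 2.2(d), in the region $\|y\|\le3$ they are bounded by $C$, and by $C\delta$ at points of $Z$. Also $[P]_\lambda+[Q]_\lambda\le C$. By Lemma 2.2(b), their gradients are bounded and $\gamma$-Hölder on the unit ball about the given point $(x,y)$. All these constants are independent of $\theta$.

By Peano's theorem the system $\dot x=\nabla_yQ$, $\dot y=-\nabla_xQ$ has a solution that starts at the given point and stays in that ball for a time $\tau_0\in(0,1]$ depending only on $s$. Since $Q(gx,gy)=Q(x,y)$ for $g\in G$,
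$$\frac d{d\tau}\langle\xi x,y\rangle=-\langle\nabla_yQ,\xi y\rangle-\langle\nabla_xQ,\xi x\rangle=0\qquad(\xi\in\mathfrak g).$$
So the solution stays in $Z$, where $|P|\le C\delta$. The derivative of $P$ along it is
$$\{P,Q\}=\langle\nabla_xP,\nabla_yQ\rangle-\langle\nabla_yP,\nabla_xQ\rangle .$$
At the starting point, therefore, $|\{P,Q\}|\le C(\delta/\tau+\tau^\gamma)$ for $0<\tau\le\tau_0$.

Put $A(\theta)=\int\nabla F(x+ty)\varphi_\theta(t)\,dt=\nabla_x(P+iQ)$. We must bound $A(0)$. It is bounded by $C$, so we may assume $\delta\le1$. We have $A'(\theta)=-i\nabla_y(P+iQ)$. Taking $\tau=\tau_0\delta^{1/(1+\gamma)}$, we obtain
$$\Big|\frac d{d\theta}\|A(\theta)\|^2\Big|=2|\{P,Q\}|\le C\delta^{\gamma/(1+\gamma)}. \tag{9}$$

For $\theta\ge4$ put $h=\pi/\theta$. Then $\varphi_\theta=\Delta_h^\ell\psi$, where $\hat\psi(\theta+\omega)=\hat\varphi(\omega)(-1-e^{-i\omega h})^{-\ell}$. This function of $\omega$ is supported in $[1,2]$ and is bounded in $C^2$ uniformly in $\theta$, so $\int|\psi|\le C$. Moving the differences onto $\nabla F$ and using Lemma 2.2(c) gives $\|A(\theta)\|\le C\theta^{-\gamma}$. With (9),
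$$\|A(0)\|^2\le C\big(\theta^{-2\gamma}+\theta\,\delta^{\gamma/(1+\gamma)}\big)\qquad(\theta\ge4).$$
Balancing the two terms proves the lemma with $\kappa=\gamma^2/((1+\gamma)(1+2\gamma))$. ■

**Lemma 5.3 (Passing to All Lines)** *If $1+\gamma\le\mu\le s$ and $\|\Theta(x+iy)\|\le M\|y\|^{\mu-1}$ on $Z$, then $[F]_\mu\le CM$.*

**Proof.** Fix $x,v\in E$, take the maps of Lemma 4.3, and put $u=\tilde F\circ w_\epsilon$. This is a bounded $C^1$ function on $\mathbb C$, equal to $F(x+tv)$ on the real axis. By (8), property (ii) and the invariance of $\tilde F$, we have $2\bar\partial u=\Theta(w_\epsilon)\cdot\bar q_\epsilon$.

Apply the Cauchy–Pompeiu formula at the points $0,1,\dots,\ell$, on discs whose radii tend to infinity. It gives
$$\Delta_v^\ell F(x)=-\frac1\pi\int_{\mathbb C}J\,\bar\partial u,\qquad J(\zeta)=\frac{\ell!}{\zeta(\zeta-1)\cdots(\zeta-\ell)},$$
the integral converging by the estimates that follow. Let $\rho(\zeta)=(1+|\zeta|)^{2+\ell-s}$. Summing (iii) over dyadic annuli gives $\int\|q_\epsilon\|^2/\rho\le C\|v\|^2$. Hence
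$$|\Delta_v^\ell F(x)|^2\le C\|v\|^2\int\|\Theta(w_\epsilon)\|^2|J|^2\rho. \tag{10}$$

For $1+\gamma\le\mu\le s$ we have
$$\int|\operatorname{Im}\zeta|^{2\mu-2}|J|^2\rho\le C. \tag{11}$$
Indeed the integrand is $O(|\zeta-j|^{2\gamma-2})$ near each pole $j$, and $O(|\zeta|^{-2-(\ell-s)})$ at infinity.

Since $\nabla F$ is $\gamma$-Hölder and $(1+it)K$ has integral zero, $\|\Theta(z)\|\le C_F\|\operatorname{Im}z\|^\gamma$ on all of $E^{\mathbb C}$, for some constant $C_F$. By (i) and (11), the integrands in (10) therefore have a common integrable majorant. By (i), (iv) and the continuity of $\Theta$,
$$\limsup_{\epsilon\downarrow0}\|\Theta(w_\epsilon(\zeta))\|\le M\big(|\operatorname{Im}\zeta|\,\|v\|\big)^{\mu-1}.$$
Fatou's lemma and (11) now give $|\Delta_v^\ell F(x)|\le CM\|v\|^\mu$. ■

**Theorem 5.4 (Normal Lines)** *For each noninteger $s>0$ there is a constant $C_s$, depending only on $s$, such that*
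$$|F|_s\le C_s|F|_s^\perp$$
*for every Euclidean space $E$, every closed subgroup $G$ of $O(E)$, and every continuous invariant function $F$ on $E$.*

**Proof.** For $s<1$, passing to nearest points in orbits gives the result with $C_s=1$. Let $s>1$. By homogeneity it suffices to treat the case $|F|_s^\perp\le1$.

Suppose first that $F$ is bounded. Put $\lambda_0=1+\gamma$, and use Lemma 5.1 to choose $L_0>0$ with $[F]_{\lambda_0}\le L_0$. Lemmas 5.2 and 5.3 give $[F]_{\lambda_j}\le L_j$ for all $j$, where
$$\lambda_{j+1}=\lambda_j+\kappa(s-\lambda_j),\qquad L_{j+1}=CL_j^{1-\kappa}.$$
Whatever $L_0$ is, $\lambda_j\to s$ and $L_j\to C^{1/\kappa}$. Hence $[F]_s\le C^{1/\kappa}$, and Lemma 2.2(a) applies.

For general $F$ put $\chi_R(x)=\chi(\|x\|/R)$. If $|F|\le AR^s$ on the ball of radius $4R$, then interpolation in one variable and Leibniz's rule give $|\chi_RF|_s^\perp\le C(1+A)$. The bounded case thus shows that $F$ is $C^{\ell-1}$.

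The Taylor polynomial of $F$ of degree $\ell-1$ at the origin is invariant, and subtracting it changes neither seminorm. Lines through the origin are normal, so after this subtraction $|F(x)|\le\|x\|^s$. We may now take $A=4^s$ for every $R$. So $|\chi_RF|_s\le C$, and we let $R\to\infty$. ■

The restriction on $s$ cannot be dropped.

**Proposition 5.5 (Integer Orders)** *For all integers $k,n\ge2$ there is a smooth compactly supported function $F$ on $\mathbb R\times(\mathbb R^{n+1})^{n+1}$, invariant under $O(n+1)$, with*
$$|F|_k\ge k!\,3^{-k/2}\sqrt n$$
*and with $|F|_k^\perp$ bounded by a constant depending only on $k$.*

**Proof.** Write points as $X=(\tau,x_0,\dots,x_n)$ and directions as $Y=(\upsilon,y_0,\dots,y_n)$. The group acts on each $x_j$ and fixes $\tau$. The direction $Y$ is normal at $X$ exactly when $\sum_jx_jy_j^T$ is symmetric. Let $y_{j,b}$ be the coordinates of $y_j$ in the standard basis $e_1,\dots,e_{n+1}$.

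We choose radii $r_1,\dots,r_n>0$ successively, with $r_{j+1}\le r_j/n$. Let $X^j$ be the point with $x_a=r_ae_a$ for $1\le a\le j$ and all other entries zero. Let $d_j$ be the distance to its orbit, and put
$$w_j=x_j-\sum_{1\le a<j}\frac{\langle x_j,x_a\rangle}{r_a^2}\,x_a,\qquad F_j=\chi\Big(\frac{d_{j-1}}{2r_j}\Big)\,\tau^{k-2}\langle x_0,w_j\rangle .$$
For small $r_j$ the function $F_j$ is smooth and invariant. As $r_j\to0$, the functions $r_j^{-k}F_j(X^{j-1}+r_jY)$ converge in $C^k$ on bounded sets to
$$\chi(\|\Pi Y\|/2)\,\upsilon^{k-2}\langle y_0,\Pi'y_j\rangle ,$$
where $\Pi$ and $\Pi'$ are orthogonal projections. Every orbit in the support of $F_j$ contains a point $X^{j-1}+r_jY$ with $\|Y\|\le4$. So for small $r_j$ we have $|F_j|_k\le A_k$, with $A_k$ depending only on $k$.

Put $S_i=F_1+\dots+F_i$. Near $X^i$ all the cutoffs in this sum equal $1$. Hence
$$D^kS_i(X^i)[Y,\dots,Y]=k!\,\upsilon^{k-2}\Big\langle y_0,\sum_{j\le i}\dot w_j\Big\rangle,\qquad\dot w_j=\sum_{b\ge j}y_{j,b}e_b-\sum_{1\le a<j}\frac{r_j}{r_a}y_{a,j}e_a. \tag{12}$$
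Let $Y$ be a unit normal at $X^i$. Then $r_jy_{j,b}=r_by_{b,j}$ for $1\le j,b\le i$, and $y_{j,b}=0$ for $1\le j\le i<b$. So $\dot w_j$ is within $2/n$ of $y_{j,j}e_j$, and (12) is at most $3\,k!$ in absolute value.

Since $Z$ is closed, the $k$-th derivatives of $S_i$ in unit normal directions are at most $4\,k!$ near the orbit of $X^i$. We take $r_{i+1}$ so small that $F_{i+1}$ is supported there. By induction, $F=S_n$ satisfies $|F|_k^\perp\le4\,k!+A_k$.

Finally take $\upsilon=1$, $y_0=e_{n+1}$, and $y_j=e_{n+1}/\sqrt n$ for $j\ge1$. Then $\|Y\|^2=3$, and (12) with $i=n$ equals $k!\sqrt n$. ■

## 6 Higher derivatives of invariant polynomials

From now on a trace correspondence between $(E,G)$ and $(E',G')$ is fixed.

Let $p$ be an invariant polynomial on $E$ of degree at most $d$. By Lemma 3.4, the continuous function $p'$ is a polynomial of degree at most $d$ on each normal line. Theorem 5.4, with $s=d+\frac12$, shows that $p'$ is a polynomial. By symmetry, $p\mapsto p'$ is an isomorphism of the algebras of invariant polynomials.

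We can therefore extend the relation $\sim$ to complex points: $z\sim z'$ means that $p(z)=p'(z')$ for all invariant polynomials $p$. On real points this is the original relation, because invariant polynomials separate the orbits of a compact group. Taking $p=\|\cdot\|^2$ shows that $z\sim z'$ implies $z\cdot z=z'\cdot z'$.

Let $\mathbb H$ be the open upper half-plane. For $\zeta\in\mathbb H$ and $z\in E^{\mathbb C}$ we write
$$\eta=\operatorname{Im}\zeta,\qquad z=a+\zeta b\quad\text{with }a,b\in E. \tag{13}$$
Thus $t\mapsto a+tb$ is the unique real line that passes through $z$ at the time $\zeta$.

**Lemma 6.1 (Short Representatives)** *Let $x',v\in E'$, $\zeta\in\mathbb H$, and $z_0\sim x'+\zeta v$. Then the closure of $G^{\mathbb C}z_0$ contains a point $a+\zeta b$ with $\|a\|\le\|x'\|$ and $\|b\|\le\|v\|$.*

**Proof.** Put $z'=x'+\zeta v$, and let $z$ have least norm in the closure. Then $z\in Z$ and $z\sim z'$. Match the normal line $\operatorname{Re}z+t\operatorname{Im}z$ with a normal line in $E'$ by Lemma 3.4, and put $t=i$. This gives a point $z''$ of the set $Z$ for $(E',G')$, with $z\sim z''$ and $\|z''\|=\|z\|$. Theorem 4.1 gives $\|z\|=\|z''\|\le\|z'\|$. By (4), $\|\operatorname{Im}(cz)\|\le\|\operatorname{Im}(cz')\|$ for every $c\in\mathbb C$. Take $c=\bar\zeta$ and $c=1$. ■

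**Lemma 6.2 (Plurisubharmonicity)** *Let $t_j$ be finitely many real numbers. Let $\psi$ and $F_j$ be $C^2$ functions on $E$ such that*
$$D^2\psi(b)+\sum_jD^2F_j(a+t_jb)\ \text{ is positive semidefinite for all }a,b\in E. \tag{14}$$
*Then, in the notation (13), the function*
$$B(\zeta,z)=\eta\,\psi(b)+\sum_jP_j(\zeta)F_j(a+t_jb),\qquad P_j(\zeta)=\frac\eta{|\zeta-t_j|^2},$$
*is plurisubharmonic on $\mathbb H\times E^{\mathbb C}$.*

**Proof.** Let $\zeta$ and $z$ depend holomorphically on one variable. Write $\partial$ for the complex derivative in that variable, and put $e=\partial z-(\partial\zeta)b$. Differentiating $a+\zeta b=z$ and $a+\bar\zeta b=\bar z$ gives
$$\partial b=\frac e{2i\eta},\qquad\partial(a+t_jb)=\frac{(t_j-\bar\zeta)e}{2i\eta}.$$
If $P>0$ and $PY$ are harmonic, with $Y$ taking values in $E$, then for any $C^2$ function $\Phi$ the Laplacian of $P\,\Phi(Y)$ is $4P\,D^2\Phi(Y)[\partial Y,\overline{\partial Y}]$. This applies to each term of $B$, because
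$$\eta b=\operatorname{Im}z,\qquad P_j=\operatorname{Im}\frac1{t_j-\zeta},\qquad P_j\,(a+t_jb)=\operatorname{Im}\frac z{t_j-\zeta}.$$
So the Laplacian of $B$ is $\eta^{-1}$ times the form (14) evaluated at $[e,\bar e]$, and this is nonnegative. ■

**Theorem 6.3 (Polynomial Derivatives)** *For every invariant polynomial $p$, every integer $k\ge2$, and all real points $x\sim x'$,*
$$\|D^kp'(x')\|\le(k-1)\max_{w\in\operatorname{conv}Gx}\|D^kp(w)\| .$$

**Proof.** Let $M$ exceed the maximum on the right. Let $v\in E'$ be a unit vector, and put $u(t)=p'(x'+tv)$. Since $p$ can be replaced by $-p$, it suffices to prove $u^{(k)}(0)\le(k-1)M$.

**Part I. The special function.** Choose $\delta>0$ so that $\|D^kp\|\le M$ on the open $2\delta$-neighbourhood $U$ of $\operatorname{conv}Gx$. Let $U_0$ be the closed $\delta$-neighbourhood. Multiply $p$ by a radial cutoff to get a smooth compactly supported invariant function $F$ that equals $p$ on $U$. Put $M_1=|F|_k$ and
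$$\psi(b)=\frac Mk\|b\|^k+(\|b\|^2-1)_+^{k+1}.$$
Then $D^2\psi(b)\succeq M\|b\|^{k-2}I$ for all $b$. There is also $R>0$ such that $D^2\psi(b)\succeq M_1\|b\|^{k-2}I$ when $\|b\|\ge R$.

We need a convex invariant $C^2$ function $\Omega\ge0$ that vanishes on $U_0$ and satisfies $D^2\Omega\succeq M_1R^{k-2}I$ outside $U$. To construct it, choose finitely many closed balls containing $U_0$, with centres $c_i$ and radii $r_i$, whose intersection lies in $U$. Then average a large multiple of $\sum_i(\|w-c_i\|^2-r_i^2)_+^3$ over $G$.

Let $0<h<\delta/k$, and put $t_j=jh$ for $1\le j\le k-1$. Define coefficients $\nu_j$ by
$$\nu(f):=h^{2-k}\Delta_h^{k-2}f(h)=\sum_j\nu_jf(t_j).$$
Thus $\nu(f)$ is an average of $f^{(k-2)}$ over $[t_1,t_{k-1}]$. Put
$$F_j=\Omega-\nu_j\big(F-u(t_j)\big).$$
Each $F_j$ is invariant and bounded below. It vanishes on the orbit matched with $x'+t_jv$, since that orbit lies in $U_0$.

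We check (14). The form $\sum_j\nu_jD^2F(a+t_jb)$ has norm at most $M_1\|b\|^{k-2}$. If all the points $a+t_jb$ lie in the convex set $U$, its norm is at most $M\|b\|^{k-2}$. In that case, and also when $\|b\|\ge R$, it is dominated by $D^2\psi(b)$. In the remaining case it is dominated by one of the forms $D^2\Omega(a+t_jb)$. So the function $B$ of Lemma 6.2 is plurisubharmonic. It is $G$-invariant in $z$ and bounded below, locally uniformly in $\zeta$.

**Part II. The maximum principle.** The algebra of invariants is finitely generated, so $z\sim x'+\zeta v$ is a finite system of polynomial equations in $(\zeta,z)$. It is solvable for every real $\zeta$. Hence the ideal of these equations contains no nonzero polynomial in $\zeta$ alone. By the Nullstellensatz the system has a solution over the algebraic closure of $\mathbb C(\zeta)$. That is, it is solved by an algebraic function, which has finitely many holomorphic branches $z_l(\zeta)$ near each point outside a finite set $S$.

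By Lemma 4.2(b),
$$\beta(\zeta)=\max_l\ \inf_{g\in G^{\mathbb C}}B(\zeta,gz_l(\zeta))$$
is subharmonic on $\mathbb H\setminus S$.

To bound $\beta$ from above, evaluate $B$ at the points $a+\zeta b$ given by Lemma 6.1. There $\psi(b)\le M/k$, and $(a,b)$ ranges over a bounded set. As $\zeta\to t_j$, every cluster point of $(a,b)$ satisfies $a+t_jb\sim x'+t_jv$, so $F_j(a+t_jb)\to0$. Thus
$$\beta(\zeta)\le\frac Mk\eta+\sum_jP_j(\zeta)\epsilon_j(\zeta),$$
where each $\epsilon_j$ is bounded and tends to $0$ as $\zeta\to t_j$.

For $\epsilon>0$ consider the subharmonic function $\beta-M\eta/k-\epsilon\sum_jP_j$. It is bounded above near $S\cap\mathbb H$, and its upper limit is at most $0$ at every real point and at infinity. By the maximum principle it is nonpositive. Letting $\epsilon\downarrow0$,
$$\beta(\zeta)\le\frac Mk\eta\qquad(\zeta\in\mathbb H\setminus S). \tag{15}$$

**Part III. The limit at the origin.** Apply (15) at $\zeta=i\eta$ for small $\eta>0$. We get points $a_\eta+i\eta b_\eta\sim x'+i\eta v$ with
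$$\psi(b_\eta)+\sum_j\frac{F_j(a_\eta+t_jb_\eta)}{t_j^2+\eta^2}\le\frac Mk+\eta. \tag{16}$$
The $F_j$ are bounded below, so $b_\eta$ is bounded. So is $a_\eta$, because $\|a_\eta\|^2-\eta^2\|b_\eta\|^2=\|x'\|^2-\eta^2$.

Let $(a,b)$ be a cluster point as $\eta\downarrow0$, and put $f(t)=F(a+tb)$. Then $a\sim x'$, so $a\in Gx$ and $F=p$ near $a$. In the identity $p(a_\eta+i\eta b_\eta)=u(i\eta)$, take real parts, and imaginary parts divided by $\eta$. In the limit, $f$ and $u$ have the same value and the same first derivative at $0$.

Put
$$Tf(t)=\frac{f(t)-f(0)-tf^{(1)}(0)}{t^2},\qquad\text{so that}\qquad(Tf)^{(k-2)}(t)=\int_0^1(1-\theta)\theta^{k-2}f^{(k)}(\theta t)\,d\theta .$$
The weight in this integral has total mass $1/(k(k-1))$. Passing to the limit in (16) and using $\Omega\ge0$ gives
$$\nu(Tu)\le\frac Mk-\psi(b)+\nu(Tf). \tag{17}$$

We have $|\nu(Tf)|\le M_1\|b\|^k$, while $\psi$ grows like $\|b\|^{2k+2}$. So (17) bounds $b$ independently of $h$. For small $h$, then, the segment $\{a+tb:0\le t\le t_{k-1}\}$ lies in $U$, and
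$$\nu(Tf)\le\frac{M\|b\|^k}{k(k-1)}\le\psi(b).$$
Therefore $\nu(Tu)\le M/k$. As $h\downarrow0$ the left side tends to $u^{(k)}(0)/(k(k-1))$, and the theorem follows. ■

## 7 The main result

**Theorem 7.1 (Transfer of Derivatives)** *Suppose there is a trace correspondence between $(E,G)$ and $(E',G')$, where $E,E'$ are Euclidean spaces and $G,G'$ are closed subgroups of their orthogonal groups.*

*(a) Let $k\ge2$, and let $F$ be an invariant $C^k$ function on an open convex invariant set $U\subset E$. Then $F'$ is $C^k$ on the matched set $U'$, and for $x\in U$ with $x\sim x'$,*
$$\|D^kF'(x')\|\le(k-1)\max_{w\in\operatorname{conv}Gx}\|D^kF(w)\| .$$

*(b) For every real $s>0$ there is a constant $C_s$, depending only on $s$, such that every invariant function $F:E\to\mathbb R$ satisfies*
$$C_s^{-1}|F|_s\le|F'|_s\le C_s|F|_s .$$
*One may take $C_s=1$ for $s\le1$, and $C_s=s-1$ for integers $s\ge2$.*

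**Proof.** (a) There are polynomials $p_n$ converging to $F$ in $C^k$ on compact subsets of $U$. By averaging over $G$ we may take them invariant. For an invariant polynomial $p$, the norm $\|\nabla p(x)\|$ is the upper limit of $|p(w)-p(x)|/\operatorname{dist}(w,Gx)$ as that distance tends to zero. Hence $\|\nabla p'(x')\|=\|\nabla p(x)\|$.

Apply this equality, and Theorem 6.3 for the orders $2,\dots,k$, to the differences $p_n-p_m$. The convex hull of a compact subset of $U$ is a compact subset of $U$, so the sequence $p_n'$ converges in $C^k$ on compact subsets of $U'$. Its limit is $F'$, and the inequality passes to the limit.

(b) By symmetry it suffices to prove the second inequality, and we may assume $|F|_s<\infty$. For $s\le1$ the seminorm depends only on the metric of the orbit space. For an integer $s\ge2$, convolve $F$ with radial mollifiers, apply (a), and use lower semicontinuity. For noninteger $s$, Theorem 5.4 and Lemma 3.4 give
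$$|F'|_s\le C_s|F'|_s^\perp\le C_s|F|_s^\perp\le C_s|F|_s .\qquad■$$

Example 3.3(i) returns us to the setting of [18].

**Corollary 7.2 (Singular Values)** *Let $k\ge2$, and let $f$ be a $C^k$ function on $\mathbb R^n$ that is invariant under signed permutations. Then for every $m\ge n$ and $X\in M_{n,m}$, with the Frobenius norm on matrices,*
$$\|D^k(f\circ\sigma)(X)\|\le(k-1)\max_w\|D^kf(w)\| ,$$
*where $w$ ranges over the convex hull of the signed permutations of $\sigma(X)$.*

Definitions 2.1 and 3.2 make sense in Hilbert space, with Fréchet derivatives. The uniformity of the constants lets us pass to that setting.

**Corollary 7.3 (Hilbert Spaces)** *Theorem 7.1(b) holds, with the same constants, for a trace correspondence between strongly continuous orthogonal representations of compact groups on real Hilbert spaces $H$ and $H'$.*

**Proof.** Let $E'$ be a finite-dimensional invariant subspace of $H'$. Let $E$ and $L$ be the subsets of $H$ matched with $E'$ and with its orthogonal complement. By (2), each of $E$ and $L$ is the negative polar cone of the other, so both are closed convex invariant cones. Moreover $\max_g\langle x,gy\rangle=0$ for all $x\in E$ and $y\in L$.

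The averages $\bar x\in E$ and $\bar y\in L$ over $G$ are fixed vectors, so $\langle\bar x,\bar y\rangle=0$. Thus the continuous nonpositive function $g\mapsto\langle x,gy\rangle$ has mean zero, and vanishes. Hence $E=L^\perp$ is a subspace. Its unit ball is compact, because $G$ and the unit ball of $E'$ are compact. So $E$ is finite-dimensional.

Suppose $|F|_s<\infty$. Theorem 7.1(b), applied to $E$ and $E'$, gives $|F'\circ\Pi|_s\le C_s|F|_s$, where $\Pi$ is the orthogonal projection onto $E'$. By the Peter–Weyl theorem these projections converge strongly to the identity. Since $F'$ is continuous, lower semicontinuity gives the same bound for the restriction of $F'$ to every finite-dimensional subspace.

The derivatives of these restrictions define multilinear forms on $H'$. They are locally bounded in norm, by interpolation along lines and the local boundedness of $F'$. Taylor's formula on finite-dimensional subspaces shows that they are Fréchet derivatives. Hence $|F'|_s\le C_s|F|_s$, and the other inequality follows by symmetry. ■

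**Note 7.4** The factor $k-1$ is attained when $k=2$, by $F=\|\cdot\|^2$. We do not know the best factor for $k\ge3$. All our estimates concern norms that come from inner products, and we make no claim for other invariant norms or for noncompact groups.
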